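# Weighted averages of Hill's estimators in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Lee (2017) estimated a tail exponent by averaging Hill's estimators, each based on about $k$ upper order statistics, over the convex combinations of a $d$-dimensional random vector. They proved a functional central limit theorem for fixed $d$ and a fixed weight. We replace their assumptions, including multivariate regular variation, by a Potter-type bound and a balance condition on the one-dimensional tails. The estimators are capped at $k$ and centred at the mean log-excess. For non-random weights of bounded total variation, the limit theorem then holds with no restriction on $d$, provided that the covariances converge. If $d=o(k)$, the stochastic error is $O_P(\sqrt{d/k})$ uniformly over weights of bounded total variation, and a uniform linear expansion holds. The orders of the error and of the remainder are both attained in a Pareto model when $d\to\infty$ and $kd=o(n)$, where $n$ is the sample size. If $d=o(k)$ and the bias is negligible, a data-driven weight attains the smallest asymptotic variance among all weights obeying a total variation bound.

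**Keywords** Tail exponent · Hill's estimator · High dimension · Bahadur–Kiefer representation · Empirical process theory

## 1 Introduction

When all convex combinations of a heavy-tailed random vector share one tail exponent, each of them supplies an estimate of it through the estimator of Hill (1975). Kim and Lee (2017) averaged these estimates with respect to a signed measure on the simplex. Their main theorem is a functional central limit theorem for this average. It requires a fixed dimension, a fixed weight, multivariate regular variation, and a differentiable second-order expansion of every tail. They also proposed to estimate the best weight on a grid, and left the choice of the grid open.

Most related results concern finitely many Hill's estimators. Dematteo and Clémençon (2016) and Stupfler (2019) treat a fixed number of components. Daouia et al. (2024) obtain optimal weights for a fixed number of dependent samples, and also allow a growing number of independent samples. Chen and Zhou (2026) study maxima of the coordinatewise estimators in high dimension, and Bücher et al. (2026) linearize empirical tail dependence functions uniformly over sets of coordinates. For a single Hill's estimator, concentration inequalities are given by Boucheron and Thomas (2015). We know of no result on Hill's estimators of all convex combinations in growing dimension.

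In this study, we obtain such results under two conditions on the one-dimensional tails, a Potter-type bound and a tail balance condition. For non-random weights of bounded total variation and capped estimators, we prove the limit theorem in arbitrary dimension whenever the covariances converge. For $d=o(k)$, we give an error bound and a linear expansion that hold simultaneously for all weights, and we show that neither order can be improved in general. The theorem of Kim and Lee follows as a special case. When $d=o(k)$ and the bias is negligible, we also obtain a variance-optimal estimated weight that needs no grid.

Section 2 states the results, Sect. 3 checks the conditions in examples, and Sect. 4 discusses what remains open. All proofs are in Sect. 5.

## 2 Main result

Let $U,U_1,\dots,U_n$ be i.i.d. random vectors in $\mathbb R^d$. The dimension and the law of $U$ may depend on $n$, while $\alpha>0$ is fixed. Let $\mathbb S=\{\lambda\in[0,1]^d:\sum_j\lambda_j=1\}$ and
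$$\bar F_\lambda(x)=P(\lambda'U>x),\qquad b_\lambda(x)=\inf\{z:\bar F_\lambda(z)\le 1/x\}.$$
Let $k=k_n$ be positive numbers, not necessarily integers, with $k\to\infty$ and $k=o(n)$. Fix $0<\underline y<1<\bar y$, and put $T=\mathbb S\times[\underline y,\bar y]$, $b(\lambda,y)=b_\lambda(n/(yk))$ and $\log_+x=\log\max(x,1)$.

Let $X(\lambda,y)$ be the $(\lfloor yk\rfloor+1)$th largest of $\lambda'U_1,\dots,\lambda'U_n$. Define
$$H_n(\lambda,y)=\min\Big\{k,\ \frac1{yk}\sum_{i=1}^n\log_+\frac{\lambda'U_i}{X(\lambda,y)}\Big\},\tag{1}$$
with $H_n(\lambda,y)=k$ if $X(\lambda,y)\le0$. The cap guards against exceptional directions when $d$ is very large. Under our conditions with $d=o(k)$, it is inactive on all of $T$ with probability tending to one.

Let $\Gamma$ be the set of finite signed measures $\varphi$ on $\mathbb S$ with $\varphi(\mathbb S)=1$, and let $\|\varphi\|$ be the total variation norm. Writing $\varphi$ in place of $\lambda$ means integration with respect to $\varphi$. In particular, the weighted average is $H_n(\varphi,y)=\int H_n(\lambda,y)\varphi(d\lambda)$.

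We impose the following conditions for all large $n$.

**B1** There are numbers $\varepsilon_n\to0$ and, for each $\lambda\in\mathbb S$, a point $x_\lambda=x_{\lambda,n}>0$ with $n\bar F_\lambda(x_\lambda)\ge3\bar yk$, such that
$$\Big|\log\frac{\bar F_\lambda(tx)}{\bar F_\lambda(x)}+\alpha\log t\Big|\le\varepsilon_n\big(\log t+k^{-1/2}\big),\qquad x\ge x_\lambda,\ t\ge1.\tag{2}$$

**B2** There is a constant $\kappa$ such that $P(\lambda'U<-x)\le\kappa\bar F_\lambda(x)$ for all $\lambda\in\mathbb S$ and $x\ge x_\lambda$.

*Remark 1* Inequality (2) holds if $\lambda'U$ has a density $f_\lambda$ on $[x_\lambda,\infty)$ with $|xf_\lambda(x)/\bar F_\lambda(x)-\alpha|\le\varepsilon_n$. This is a first-order von Mises condition, and no rate is required of $\varepsilon_n$. The term $k^{-1/2}$ also admits non-smooth perturbations, such as small atoms. **B2** is automatic if $U$ is nonnegative or symmetric.

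Define
$$\mu_n(\lambda,y)=\frac n{yk}E\log_+\frac{\lambda'U}{b(\lambda,y)},\qquad \psi_{\lambda,y}(u)=\log_+\frac{\lambda'u}{b(\lambda,y)}-\frac1\alpha I\big(\lambda'u>b(\lambda,y)\big),$$
$$Z_n(\lambda,y)=\frac1{\sqrt k}\sum_{i=1}^n\{\psi_{\lambda,y}(U_i)-E\psi_{\lambda,y}(U)\},$$
and define the remainder $R_n$ by
$$y\sqrt k\,\{H_n(\lambda,y)-\mu_n(\lambda,y)\}=Z_n(\lambda,y)+R_n(\lambda,y).\tag{3}$$
Lemma 1 below gives $\sup_T|\mu_n-1/\alpha|=O(\varepsilon_n)$. Put $V_n(\varphi;y_1,y_2)=\operatorname{Cov}\{Z_n(\varphi,y_1),Z_n(\varphi,y_2)\}$.

**Theorem 1** *Assume **B1** and **B2**. There are constants $c,C>0$, depending only on $\alpha,\kappa,\underline y,\bar y$, for which the following statements hold once $\varepsilon_n\le c$ and $k\ge1/c$.*

(i) *For every $d$ and every non-random $\varphi\in\Gamma$,*
$$E\sup_{y}|R_n(\varphi,y)|\le C\|\varphi\|\big\{k^{-1/4}(\log k)^{1/2}+\varepsilon_n\big\}.\tag{4}$$
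*If $\varphi_n\in\Gamma$ are non-random and $\sup_n\|\varphi_n\|<\infty$, the processes*
$$y\mapsto y\sqrt k\,\{H_n(\varphi_n,y)-\mu_n(\varphi_n,y)\}$$
*are asymptotically tight in $\ell^\infty([\underline y,\bar y])$. They converge weakly if and only if $V_n(\varphi_n;\cdot,\cdot)$ converges pointwise. The limit is then the continuous centred Gaussian process with the limiting covariance.*

(ii) *Let $d\le m\le ck$. With probability at least $1-Ce^{-m}$, simultaneously for all $\varphi\in\Gamma$ and $y\in[\underline y,\bar y]$,*
$$|H_n(\varphi,y)-\mu_n(\varphi,y)|\le C\|\varphi\|\sqrt{m/k},\tag{5}$$
$$|R_n(\varphi,y)|\le C\|\varphi\|\Big\{\frac{m^{3/4}}{k^{1/4}}\Big(\log\frac km\Big)^{1/2}+\varepsilon_n\sqrt m\Big\}.\tag{6}$$

Thus $H_n$ is uniformly consistent on $T$ if $d=o(k)$. It is uniformly asymptotically linear, meaning that $\sup_T|R_n|=o_P(1)$, if $d^3\log^2k=o(k)$ and $\varepsilon_n\sqrt d\to0$.

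To compare with Kim and Lee (2017), let the law of $U$ be fixed and multivariate regularly varying. That is, for some random unit vector $\Theta$ and all $t>0$,
$$\frac{P(|U|>tx,\ U/|U|\in\cdot)}{P(|U|>x)}\to t^{-\alpha}P(\Theta\in\cdot)\quad\text{weakly as }x\to\infty.\tag{7}$$
Put $w(\lambda)=E(\lambda'\Theta)_+^\alpha$. Besides (7), their assumptions imply that $w>0$ on $\mathbb S$ and that the following condition holds.

**A** Every $\bar F_\lambda$ is continuous, and $\bar F_\lambda(x)=C_\lambda x^{-\alpha}[1+x^{\gamma_\lambda}\{D_\lambda+\Delta_\lambda(x)\}]$. Here $C_\lambda>0$ is continuous in $\lambda$, and $-\gamma_\lambda$ and $|D_\lambda|$ lie between two positive constants. Both $\Delta_\lambda(x)$ and $x\,\partial_x\Delta_\lambda(x)$ tend to zero uniformly in $\lambda$. The limits $M_\lambda=\lim_n\sqrt k\,b_\lambda(n/k)^{\gamma_\lambda}$ exist and are finite.

**Corollary 1** *Let the law of $U$ be fixed and satisfy (7) with $w>0$ on $\mathbb S$.*

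(i) *If **B1** holds, then so does **B2**, and $y\sqrt k(H_n-\mu_n)\rightsquigarrow G$ in $\ell^\infty(T)$. Here $G$ is a continuous centred Gaussian process with covariance*
$$V((\lambda_1,y_1),(\lambda_2,y_2))=\frac1{\alpha^2}E\min_{j=1,2}\frac{y_j(\lambda_j'\Theta)_+^\alpha}{w(\lambda_j)}.\tag{8}$$

(ii) *Condition **A** implies **B1** and, for every $\varphi\in\Gamma$,*
$$y\sqrt k\Big\{H_n(\varphi,y)-\frac1\alpha\Big\}\rightsquigarrow G(\varphi,y)+\int\frac{y^{1-\gamma_\lambda/\alpha}\gamma_\lambda M_\lambda D_\lambda}{\alpha(\alpha-\gamma_\lambda)}\varphi(d\lambda)\quad\text{in }\ell^\infty([\underline y,\bar y]).$$

Part (ii) contains Theorem 1 of Kim and Lee (2017). Formula (8) is the tail copula form of the covariance, which is known for finitely many components (Stupfler 2019; Daouia et al. 2024).

The next theorem shows that (5) and the first term of (6), including its logarithm, have the best possible order.

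**Theorem 2** *Let $U=Ye_J$, where $P(Y>x)=x^{-\alpha}$ for $x\ge1$, and $e_J$ is a coordinate vector chosen uniformly and independently of $Y$. Suppose that $d\to\infty$ and $kd=o(n)$. Then **B1** and **B2** hold with $\varepsilon_n=\kappa=0$, and $\mu_n=1/\alpha$. There is $c'>0$ such that, with probability tending to one,*
$$\sup_{\lambda\in\mathbb S}|H_n(\lambda,1)-1/\alpha|\ge c'\min\{1,\sqrt{d/k}\}\tag{9}$$
*and, if also $d=o(k)$,*
$$\sup_T|R_n|\ge c'\,\frac{d^{3/4}}{k^{1/4}}\Big(\log\frac kd\Big)^{1/2}.\tag{10}$$

In this model, therefore, uniform consistency holds exactly when $d=o(k)$. Within that range, uniform asymptotic linearity holds exactly when $d^3\log^2k=o(k)$.

*Remark 2* The main step behind (5) is a bound of order $\sqrt{d/k}$ on the relative error of the frequencies of half-spaces of probability about $k/n$. General Vapnik–Chervonenkis inequalities do not give this order. The inequality of Goix et al. (2015) involves the probability of the union of these half-spaces. In Theorem 2 that probability is of order $dk/n$, which leads to $d/\sqrt k$. Ratio-type inequalities (Giné and Koltchinskii 2006) leave a logarithmic factor.

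For fixed $m$, the first term of (6) has the order found by Kiefer (1970) for the quantile process. For projected quantiles, see arXiv:2612.23403.

We now turn to the choice of the weight. Split the sample into a pilot part of size $n_1=o(n)$ and a main part of size $n_2=n-n_1$. Put $k_j=kn_j/n$ and $r_n=d/k_1$. Let $\hat X_\lambda$ and $\hat H_\lambda$ be $X(\lambda,1)$ and $H_n(\lambda,1)$ computed from the pilot part with $k_1$ in place of $k$. Set
$$\hat\psi_\lambda(u)=\Big[\min\Big\{\log_+\frac{\lambda'u}{\hat X_\lambda},\,r_n^{-1/20}\Big\}-\hat H_\lambda\Big]I(\lambda'u>\hat X_\lambda),$$
with $\hat\psi_\lambda=0$ if $\hat X_\lambda\le0$, and
$$\hat V(\varphi)=\frac1{k_1}\sum_{i\le n_1}\Big\{\int\hat\psi_\lambda(U_i)\varphi(d\lambda)\Big\}^2.$$
Given $L_n\ge1$, let $\hat\varphi$ be a measurable function of the pilot part that minimizes $\hat V$ over $\{\varphi\in\Gamma:\|\varphi\|\le L_n\}$ to within $1/k$. Let $\tilde H_n$ be $H_n(\hat\varphi,1)$ computed from the main part with $k_2$ in place of $k$.

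**Theorem 3** *Assume **B1**, **B2** and*
$$L_n^2\big(r_n^{1/6}+\varepsilon_n\big)\to0,\qquad L_n\sqrt k\,\sup_\lambda|\mu_n(\lambda,1)-1/\alpha|\to0.\tag{11}$$
*Then the Lévy distance between the law of $\sqrt k(\tilde H_n-1/\alpha)$ and $N(0,\sigma_n^2)$ tends to zero, where*
$$\sigma_n^2=\inf\{V_n(\varphi;1,1):\varphi\in\Gamma,\ \|\varphi\|\le L_n\}.$$
*If, in addition, the assumptions of Corollary 1(i) hold and $L_n\to\infty$, then $\limsup_n\sigma_n^2\le\inf_{\varphi\in\Gamma}\operatorname{Var}G(\varphi,1)$.*

*Remark 3* Suppose that $d=o(k)$ and $\sqrt k\sup_\lambda|\mu_n(\lambda,1)-1/\alpha|\to0$. Then (11) holds with $n_1=\lceil n\sqrt{d/k}\rceil$ and any $L_n$ that is bounded or grows slowly enough. The last infimum in Theorem 3 is the target in Remark 3 of Kim and Lee (2017) in the unbiased case. We do not need it to be attained, and we do not need a nonsingular covariance matrix.

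## 3 Examples

### 3.1 The elliptical model

The simulations of Kim and Lee (2017) use $U=Y(N_1^+,\dots,N_d^+)'$. Here $N$ is centred Gaussian with positive variances, and $\alpha/Y^2\sim\chi^2(\alpha)$ independently of $N$. This model satisfies our conditions uniformly in $d$ and in the covariance matrix.

To see this, put $W=\lambda'N^+/E\lambda'N^+$. By Minkowski's inequality, each moment of $W$ is bounded by a constant depending only on its order. Since $EW=1$, the Paley–Zygmund inequality bounds $EW^\alpha$ away from zero. For some $a>0$, both $P(Y>x)$ and $xf_Y(x)/\alpha$ equal $ax^{-\alpha}\{1+O(x^{-2})\}$ on all of $(0,\infty)$. Conditioning on $W$ shows that both $P(YW>x)$ and $xf_{YW}(x)/\alpha$ equal $ax^{-\alpha}\{EW^\alpha+O(x^{-2})\}$.

Condition **B1** is invariant under rescaling of $\lambda'U$, so it holds with $\varepsilon_n=O((k/n)^{2/\alpha})$. Condition **B2** holds with $\kappa=0$. If $k=o(n^{4/(4+\alpha)})$, the limit theorem in Theorem 1(i) holds with centring $1/\alpha$, however fast $d$ grows.

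### 3.2 A model without multivariate regular variation

The following example is in the spirit of Hult and Lindskog (2006). Let $U=Y\theta\in\mathbb R^2$ with $P(Y>x)=1/x$ for $x\ge1$. Given $Y=x$, let $\theta=(\frac12,\frac12)'$ with probability $\{1+\sin\log\log(ex)\}/2$. Otherwise let $\theta$ be $(\frac14,\frac34)'$ or $(\frac34,\frac14)'$ with equal probabilities.

The conditional law of the direction oscillates, so (7) fails. However, $E(\lambda'\theta\mid Y)=1/2$, and the mixing probability varies by $O(1/\log x)$ on $[x,4x]$. Hence $f_\lambda(x)=x^{-2}\{1/2+O(1/\log x)\}$ uniformly in $\lambda$. So **B1** and **B2** hold with $\alpha=1$ for every intermediate sequence $k$.

## 4 Conclusion and discussion

Under **B1** and **B2**, the linearization error for a non-random weight has a bound free of the dimension. Uniformity over all weights costs a factor $\sqrt d$ in the estimation error, and this cost is unavoidable in general.

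Several questions remain. When $d\to\infty$, the limit in Theorem 1(i) can be degenerate, and we have not determined the exact rate in that case. The lower bounds are proved under $kd=o(n)$, and they concern Hill's estimators only. Theorem 3 minimizes the variance for a given $k$. It does not address the choice of $k$ or the cost of computing $\hat\varphi$, and we have not studied finite sample performance numerically.

## 5 Proofs

### 5.1 Preliminary results

In Sects. 5.1–5.3 we assume **B1** and **B2**, with $\varepsilon=\varepsilon_n\le c$ and $k\ge1/c$ for a sufficiently small $c$. Constants there, including those in $O(\cdot)$, depend only on $\alpha,\kappa,\underline y,\bar y$. Suprema of Borel functions over Euclidean parameters are universally measurable, so we work with completed measures. Put
$$S(f)=\sum_{i=1}^n\{f(U_i)-Ef(U)\},\qquad Q(f)=nE\big\{f(U)^2e^{\alpha|f(U)|/8}\big\},$$
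$$A_v=\{u:v'u>1\},\qquad K=\{v\in[0,\infty)^d:nP(U\in A_v)\le2\bar yk\}.$$

**Lemma 1** *There is a constant $\eta_0\in(0,1/2)$ such that the following hold.*

(a) *For $\lambda\in\mathbb S$, $0<y\le2\bar y$ and $t\ge1-\eta_0$,*
$$\Big|\log\frac{n\bar F_\lambda(tb(\lambda,y))}{yk}+\alpha\log t\Big|\le\varepsilon\big(|\log t|+2k^{-1/2}\big).$$
*Moreover, $\sup_T|\mu_n-1/\alpha|\le C\varepsilon$.*

(b) *For $v\in K$, $t\ge1$ and $0<\eta\le\eta_0/2$,*
$$nP(|v'U|>t)\le Ckt^{-\alpha/2},\qquad nP(|v'U-1|\le\eta)\le C(k\eta+\varepsilon\sqrt k).$$

(c) *$K$ is compact, is star-shaped about $0$, and has positive volume.*

*Proof* Let $b^*=b(\lambda,2\bar y)$. Since $n\bar F_\lambda(b^*)\le2\bar yk$, we have $b^*>x_\lambda$, and (2) gives
$$\log(3/2)\le(\alpha+\varepsilon)\log(b^*/x_\lambda)+\varepsilon.$$
Hence $(1-\eta_0)b^*\ge x_\lambda$ for a suitable $\eta_0$. For $b=b(\lambda,y)\ge b^*$, the definition of $b$ and (2) with $t\downarrow1$ give
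$$n\bar F_\lambda(b)\le yk\le n\bar F_\lambda(b-)\le e^{\varepsilon/\sqrt k}\,n\bar F_\lambda(b).$$
Applying (2) to the points $b$ and $tb$ proves the first claim in (a). The second follows from $\mu_n=(n/yk)\int_1^\infty\bar F_\lambda(tb)\,dt/t$.

The nonzero points of $K$ are exactly the points $\lambda/x$ with $x\ge b(\lambda,2\bar y)$. So the first bound in (b) follows from (a) and **B2**. By (2), the second quantity in (b) is at most
$$n\bar F_\lambda((1-2\eta)x)-n\bar F_\lambda((1+\eta)x)\le2\bar yk\big(e^{C\eta+\varepsilon/\sqrt k}-1\big).$$

The same description shows that $K$ is star-shaped and contains no ray. It is closed by Fatou's lemma, and therefore bounded. It contains all sufficiently small $v\ge0$, so its volume is positive. □

The next lemma is a standard PAC-Bayesian inequality.

**Lemma 2** *Let $h_\theta(u)$ be jointly measurable, let $\pi$ be a probability measure on the parameter space, and let $W,D>0$. With probability at least $1-2e^{-D}$, every probability measure $\rho\le e^D\pi$ carried by $\mathcal G=\{\theta:Q(h_\theta)\le W\}$ satisfies*
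$$\int|S(h_\theta)|\,\rho(d\theta)\le C\big(\sqrt{WD}+D\big).$$

*Proof* Let $0<t\le\alpha/8$. From $e^x-1-x\le x^2e^{|x|}/2$ we get $Ee^{t|S(h_\theta)|}\le2e^{t^2W/2}$ on $\mathcal G$. By Markov's inequality, $\int_{\mathcal G}e^{t|S(h_\theta)|}d\pi\le e^{D+t^2W/2}$ with the stated probability. On that event, Jensen's inequality gives $t\int|S(h_\theta)|d\rho\le2D+t^2W/2$ for all admissible $\rho$. Take $t=\min\{\alpha/8,\sqrt{D/W}\}$. □

### 5.2 Uniform bounds for the auxiliary processes

We perturb each $v\in K$ by small random elements of $K$ itself. Lemma 1(b) shows that such perturbations affect few observations, and a ratio of volumes controls their cost in Lemma 2.

Smoothing linear forms by random perturbation appears in Audibert and Catoni (2011), and PAC-Bayesian bounds were combined with chaining by Audibert and Bousquet (2007). The splitting in (12) below is of the kind used by Bartl and Mendelson (2023).

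Fix $d\le m\le ck$ and put
$$\ell=\log(k/m),\qquad\tau=m/k+\varepsilon/\sqrt k,\qquad\eta_j=2^{-j}\eta_0,\qquad\delta_j=(\eta_j/2)^{1+2/\alpha}.$$
Let $J$ be the largest integer with $\eta_J\ge\tau$. For small $c$ we have $2\le J\le2\ell$ and $\eta_J<2\tau$. For $\xi_1,\dots,\xi_J\in K$, set $z_j=\sum_{l=j}^J\delta_l\xi_l$.

Let $f_v(u)=g(v'u)$, where $g(x)$ is either $I(x>1)$ or $\log_+x$. In both cases, for $0<\eta\le1$,
$$|g(x+z)-g(x)|\le p_\eta(x)+q_\eta(z),\tag{12}$$
where
$$p_\eta(x)=I(|x-1|\le\eta)+\eta I(x>1),\qquad q_\eta(z)=\{1+\log(1+|z|)\}I(|z|>\eta).$$

**Lemma 3** *For all $v,\xi_1,\dots,\xi_J\in K$, the following hold.*

(a) *$v+z_j\in aK$ for $1\le j\le J$, where $a\ge1$ is a constant.*

(b) *$Q(f_{v+z_1})\le Ck$, and $Q(f_{v+z_j}-f_{v+z_{j+1}})\le Ck\eta_j$ for $1\le j<J$.*

(c) *Each of the functions $h(u)=p_{\eta_J}((v+z_J)'u)$ and $h(u)=q_{\eta_J}(z_J'u)$ satisfies $nEh(U)+Q(h)\le Ck\tau$.*

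*Proof* Let $t\ge1$. If $|z_j'U|>t\eta_j$, then $\delta_l|\xi_l'U|>t\eta_l/2$ for some $l\ge j$. Since $\eta_l/(2\delta_l)=(\eta_l/2)^{-2/\alpha}$, Lemma 1(b) yields
$$nP(|z_j'U|>t\eta_j)\le Ck\eta_jt^{-\alpha/2}.\tag{13}$$
Hence $nP((v+z_j)'U>a)\le Cka^{-\alpha/2}\le2\bar yk$ for large $a$. This proves (a).

Put $\Phi(x)=x^2e^{\alpha|x|/4}$. Since $p_\eta\le2$,
$$\Phi\big(p_\eta(x)+q_\eta(z)\big)\le Cp_\eta(x)+C(1+|z|/\eta)^{3\alpha/8}I(|z|>\eta).$$
Take $x=v'U$, $z=z_j'U$ and $\eta=\eta_j\ge\varepsilon/\sqrt k$. By Lemma 1(b) and (13), the right side has mean at most $Ck\eta_j/n$. Thus
$$nE\Phi\big(f_{v+z_j}(U)-f_v(U)\big)\le Ck\eta_j.$$
Also $nE\Phi(f_v(U))\le Ck$, because $0\le f_v(u)\le q_1(v'u)$. Now (b) follows from $(x+z)^2e^{\alpha|x+z|/8}\le4\Phi(x)+4\Phi(z)$. Part (c) follows from the same estimates and $p_\eta(x+z)\le2p_{2\eta}(x)+2q_\eta(z)$. □

**Proposition 1** *Let $d\le m\le ck$ and $W>0$. With probability at least $1-Ce^{-m}$:*

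(i) *$\sup_{v\in K}|S(f_v)|\le C\sqrt{mk}$ for both choices of $g$;*

(ii) *for all $v,\tilde v\in K$ with $nP(U\in A_v\setminus A_{\tilde v})\le W$,*
$$|S(I_{A_v\setminus A_{\tilde v}})|\le C\big(\sqrt{Wm\ell}+m\ell+\varepsilon\sqrt k\big).$$

*Proof* Let the $\xi_l$ be independent and uniform on $K$, and let $E_\xi$ denote the average over them. Let $\pi_0$ and $\pi$ be the uniform laws on $K$ and $aK$. The vector $v+z_j$ has the independent summand $\delta_j\xi_j$, so its density is at most $1/\{\delta_j^d\operatorname{vol}(K)\}$. By Lemma 3(a),
$$\mathcal L(v+z_j)\le(a/\delta_j)^d\,\pi\le e^{Cjm}\pi\qquad\text{for all }v\in K.\tag{14}$$
In each application of Lemma 2 below, only $\rho$ depends on $v$. The exceptional events are therefore the same for all $v$.

*Step 1.* Let $h=|f_v-f_{v+z_J}|$. By (12), $h(u)\le p_{\eta_J}((v+z_J)'u)+q_{\eta_J}(z_J'u)$. Apply Lemma 2 to the two families $p_{\eta_J}(\theta'u)$ and $q_{\eta_J}(\theta'u)$, with $Q\le Ck\tau$ and $D=Cm\ell$. This is allowed by Lemma 3(c) and by (14), used for $v$ and for $0$. We obtain, for all $v\in K$,
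$$E_\xi\Big\{\sum_ih(U_i)+nEh(U)\Big\}\le C(k\tau+m\ell)\le C(m\ell+\varepsilon\sqrt k).\tag{15}$$

*Step 2.* Write
$$f_v=f_{v+z_1}-\sum_{j=1}^{J-1}(f_{v+z_j}-f_{v+z_{j+1}})+(f_v-f_{v+z_J}).$$
Lemma 2 with $D=Cm$ gives $E_\xi|S(f_{v+z_1})|\le C\sqrt{mk}$.

The $j$th term of the sum is $f_{\theta+\delta_j\xi}-f_\theta$ evaluated at $(\theta,\xi)=(v+z_{j+1},\xi_j)$. These two vectors are independent, so their joint law is at most $e^{Cjm}\pi\otimes\pi_0$. By Lemmas 2 and 3(b), outside an event of probability at most $2e^{-jm}$,
$$E_\xi|S(f_{v+z_j}-f_{v+z_{j+1}})|\le C\big(\sqrt{j2^{-j}mk}+jm\big)\quad\text{for all }v\in K.$$
Summing over $j$ and using (15), we get
$$|S(f_v)|\le C\big(\sqrt{mk}+m\ell^2+\varepsilon\sqrt k\big)\le C\sqrt{mk}.$$
The exceptional probabilities sum to at most $Ce^{-m}$. This proves (i).

*Step 3.* Let $z,\tilde z$ be independent copies of $z_J$. The indicators of $A_v\setminus A_{\tilde v}$ and $A_{v+z}\setminus A_{\tilde v+\tilde z}$ differ by at most
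$$|I_{A_v}-I_{A_{v+z}}|+|I_{A_{\tilde v}}-I_{A_{\tilde v+\tilde z}}|.$$
By Lemma 3(c), the indicator of $A_{v+z}\setminus A_{\tilde v+\tilde z}$ has $Q\le C(W+k\tau)$. Lemma 2 with $\pi\otimes\pi$ and $D=Cm\ell$ bounds the average of its $|S|$ by $C[\{(W+k\tau)m\ell\}^{1/2}+m\ell]$. Adding (15) twice proves (ii). □

### 5.3 The proof of Theorem 1

As in Hsing (1991) and Kim and Lee (2017), we express Hill's estimator through a sum of log-excesses and a count of exceedances.

*Proof of (ii)* It suffices to treat point masses $\varphi$, because the general case follows by integration. Fix $(\lambda,y)\in T$ and put $b=b(\lambda,y)$, $\delta=\sqrt{m/k}$ and
$$N(s)=\#\{i:\lambda'U_i>be^s\},\qquad\bar N(s)=n\bar F_\lambda(be^s).$$
By Lemma 1(a), for $|s|$ below a small constant we have $\lambda/(be^s)\in K$ and
$$\bar N(s)=yk(1-\alpha s)+O\big(ks^2+\varepsilon k|s|+\varepsilon\sqrt k\big).\tag{16}$$
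For these $s$, Proposition 1(i) gives $|N(s)-\bar N(s)|\le C_1k\delta$.

Choose $B=(C_1+2)/(\alpha\underline y)$. Then take $c$ so small that (16) applies for $|s|\le B\delta$, with error at most $k\delta$. It follows that $N(-B\delta)>yk>N(B\delta)$. Now $X(\lambda,y)>be^s$ if and only if $N(s)>yk$. Hence $X(\lambda,y)=be^{s^*}$, where
$$-B\delta<s^*\le B\delta,\qquad N(s^*)\le yk<N(s)\quad\text{for }s<s^*.\tag{17}$$
This remains true in the presence of ties.

Put $\Delta=m^{3/4}k^{1/4}\ell^{1/2}+\varepsilon\sqrt{mk}$, and note that $m\ell\le C\Delta$ and $\Delta\le C\sqrt{mk}$. Proposition 1(ii) with $W=Ck\delta$, together with (16), gives
$$N(s)=N(0)-\alpha yks+O(\Delta),\qquad|s|\le B\delta.$$
Evaluate this at $s^*$ and as $s\uparrow s^*$. By (17) and $\bar N(0)=yk+O(\varepsilon\sqrt k)$,
$$\alpha yks^*=N(0)-\bar N(0)+O(\Delta).$$
Since $N(s)=yk+O(k\delta)$ for $|s|\le B\delta$,
$$\begin{aligned}\sum_i\log_+\frac{\lambda'U_i}{X(\lambda,y)}=\int_{s^*}^\infty N(s)\,ds&=\sum_i\log_+\frac{\lambda'U_i}{b}-yks^*+O(m)\\&=yk\,\mu_n(\lambda,y)+S(\psi_{\lambda,y})+O(\Delta).\end{aligned}$$
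By Proposition 1(i), $|S(\psi_{\lambda,y})|\le C\sqrt{mk}$. So the uncapped estimator is bounded by a constant, and the cap in (1) is inactive for small $c$. The last display now gives (5) and (6). The event used does not depend on $(\lambda,y)$. □

*Proof of (i)* For fixed $\lambda$, the scalar $\lambda'U$ satisfies **B1** and **B2** in dimension one. Let $R^*=\sup_y|R_n(\lambda,y)|$ and $\beta=k^{-1/4}(\log k)^{1/2}+\varepsilon$. Part (ii) gives
$$P(R^*>Cm\beta)\le Ce^{-m},\qquad1\le m\le ck.$$
The cap and Lemma 1 give the crude bound $E(R^*)^2\le Ck^3$. Integrate the tail up to $m=ck$, and use the Cauchy–Schwarz inequality beyond that point. This yields
$$ER^*\le C\beta+Ck^{3/2}e^{-ck/2}\le C\beta.$$
Integrating with respect to $|\varphi|$ proves (4).

It remains to study $Z_n(\varphi_n,\cdot)$. Let $\omega_i$ be i.i.d. uniform on $(0,1)$, and put
$$e_n(s)=k^{-1/2}\sum_{i\le n}\{I(\omega_i<sk/n)-sk/n\},\qquad0\le s\le\bar y.$$
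This process converges weakly to Brownian motion. Doob's inequality for the martingale $e_n(s)/(1-sk/n)$ gives $E\sup_se_n(s)^2\le C$ for large $n$. By the quantile transform, for fixed $\lambda$ the process $Z_n(\lambda,\cdot)$ has the law of
$$y\mapsto\int_{b(\lambda,y)}^\infty e_n\Big(\frac nk\bar F_\lambda(x)\Big)\frac{dx}x-\frac1\alpha e_n\Big(\frac nk\bar F_\lambda(b(\lambda,y))\Big).$$
By Lemma 1(a), its oscillation over $|y_1-y_2|\le h$ is at most
$$C(h+\varepsilon)\sup_s|e_n(s)|+\alpha^{-1}\sup_{|s_1-s_2|\le h+C\varepsilon}|e_n(s_1)-e_n(s_2)|.$$
The mean of this bound does not depend on $\lambda$. It tends to zero as $n\to\infty$ and then $h\to0$. Integrating with respect to $|\varphi_n|$ shows that $Z_n(\varphi_n,\cdot)$ is asymptotically equicontinuous.

By Lemma 1(b) and Minkowski's inequality,
$$\frac nkE\Big|\int\psi_{\lambda,y}(U)\varphi(d\lambda)\Big|^j\le C\|\varphi\|^j,\qquad j=2,3.\tag{18}$$
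Thus the variances are bounded, which completes the proof of tightness. The third absolute moments of the summands of $Z_n(\varphi_n,y)$ add up to $O(k^{-1/2})$. By Lyapunov's theorem, a finite-dimensional distribution converges to the corresponding normal law along any subsequence on which its covariance matrix converges. This gives both directions of the equivalence. □

### 5.4 The proof of Corollary 1

(i) Let $\nu$ be the measure given by $\alpha r^{-\alpha-1}dr\,P(\Theta\in d\theta)$ in polar coordinates. By (7), $P(U/x\in\cdot)/P(|U|>x)\to\nu$ weakly outside every ball about the origin. Hyperplanes that miss the origin are $\nu$-null. Considering convergent sequences of $\lambda$, we get
$$\bar F_\lambda(x)/P(|U|>x)\to w(\lambda)\quad\text{uniformly on }\mathbb S.$$
Since $w$ is continuous and positive, **B2** holds after raising $x_\lambda$ to a fixed constant where necessary. By Theorem 1(ii), it suffices to prove $Z_n\rightsquigarrow G$.

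Choose $a_n$ with $nP(|U|>a_n)\sim k$. Then $b(\lambda,y)/a_n\to\{w(\lambda)/y\}^{1/\alpha}$ uniformly on $T$. So, for some $C,c_0>0$, the functions $\psi_t$, $t\in T$, have the envelope
$$\Psi_n(u)=C\{1+\log_+(|u|/a_n)\}I(|u|>c_0a_n).$$
Potter's bounds give $(n/k)E\Psi_n(U)^3=O(1)$.

For $t=(\lambda,y)$, put $\chi_t(u)=y(\lambda'u)_+^\alpha/w(\lambda)$. If $t_n\to t$, $u_n\to u$ and $\chi_t(u)\ne1$, then
$$\psi_{t_n}(a_nu_n)\to\alpha^{-1}\{\log\chi_t(u)-1\}I(\chi_t(u)>1).$$
Let also $\tilde t_n\to\tilde t$, and write $\chi=\chi_t(\Theta)$ and $\tilde\chi=\chi_{\tilde t}(\Theta)$. The extended continuous mapping theorem, uniform integrability and the substitution $s=r^{-\alpha}$ give
$$\frac nkE\psi_{t_n}(U)\psi_{\tilde t_n}(U)\to\frac1{\alpha^2}E\int_0^{\chi\wedge\tilde\chi}\Big(\log\frac\chi s-1\Big)\Big(\log\frac{\tilde\chi}s-1\Big)ds=\frac{E(\chi\wedge\tilde\chi)}{\alpha^2}.$$
The products of the means contribute only $O(k/n)$. Hence the covariances converge uniformly to the continuous function (8).

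Each $\psi_t$ is a difference of two monotone functions of a linear form. Such functions form VC-subgraph classes whose indices depend only on $d$. The classes $\{\sqrt{n/k}\,\psi_t\}$ therefore satisfy the uniform entropy condition. They also have $L^2$-bounded envelopes satisfying Lindeberg's condition, and they are asymptotically $L^2$-equicontinuous in $t$. Under these conditions and convergence of the covariances, Theorem 2.11.22 of van der Vaart and Wellner (1996) gives $Z_n\rightsquigarrow G$.

(ii) Put $g_\lambda(x)=x^{\gamma_\lambda}\{D_\lambda+\Delta_\lambda(x)\}$. Both $g_\lambda(x)$ and $x\,\partial_xg_\lambda(x)$ tend to zero uniformly. So **B1** holds with $x_\lambda=(n/k)^{1/(2\alpha)}$. With $b=b(\lambda,y)$, uniformly on $T$,
$$\mu_n-\frac1\alpha=\int_1^\infty\frac{g_\lambda(tb)-g_\lambda(b)}{1+g_\lambda(b)}\frac{dt}{t^{\alpha+1}}=b_\lambda(n/k)^{\gamma_\lambda}\Big\{\frac{y^{-\gamma_\lambda/\alpha}\gamma_\lambda D_\lambda}{\alpha(\alpha-\gamma_\lambda)}+o(1)\Big\}.$$

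Since the laws of $\lambda'U$ have no atoms, $g_\lambda(x)$ is continuous in $\lambda$. The function $\gamma_\lambda$ is the uniform limit of $\log|g_\lambda(x)|/\log x$. It is therefore continuous and attains its maximum at some $\lambda^*$. As $b_\lambda(n/k)\asymp(n/k)^{1/\alpha}$ uniformly,
$$\sup_\lambda\sqrt k\,b_\lambda(n/k)^{\gamma_\lambda}\le C\sqrt k\,b_{\lambda^*}(n/k)^{\gamma_{\lambda^*}}=O(1).$$
Dominated convergence gives the stated bias, uniformly in $y$. Part (i) and continuous mapping complete the proof. □

### 5.5 The proof of Theorem 2

For $x\ge x_\lambda:=\max_j\lambda_j$, we have $\bar F_\lambda(x)=x^{-\alpha}d^{-1}\sum_j\lambda_j^\alpha$. Also $n\bar F_\lambda(x_\lambda)\ge n/d\ge3\bar yk$ for large $n$. This proves the first assertions.

Write $U_i=Y_ie_{J_i}$ and $s_i=(n/d)Y_i^{-\alpha}$, and put
$$\Pi_j(t)=\#\{i:J_i=j,\ s_i<t\},\qquad\Lambda_j(t)=\sum_{i:J_i=j}\log_+(t/s_i).$$
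Let $t_1,\dots,t_d\ge0$ have sum $yk$ with $y\in[\underline y,\bar y]$, and take $\lambda_j$ proportional to $t_j^{1/\alpha}$. Then $\{\lambda'U_i/b(\lambda,y)\}^\alpha=t_{J_i}/s_i$, and hence
$$\alpha\sqrt k\,Z_n(\lambda,y)=\sum_j\{\Lambda_j(t_j)-\Pi_j(t_j)\}.\tag{19}$$

The number of $s_i\le k$ is binomial with parameters $n$ and $kd/n$. Its law is within $kd/n$ of the Poisson law with the same mean in total variation (Barbour and Hall 1984). Given this number, the corresponding points $(J_i,s_i)$ are independent and uniform. So for events determined by these points, we may treat the $\Pi_j$ as independent unit Poisson processes on $[0,k]$, at a cost $o(1)$ in probability.

*Proof of (9)* Let $d_0=\min\{d,\lfloor c_1k\rfloor\}$ for a small constant $c_1$. Put $q=\lfloor d_0/2\rfloor$ and $u=k/q\ge1$. In the Poisson model, the variables $\zeta_j=\Lambda_j(u)-\Pi_j(u)$ are independent, with mean $0$, variance $u$ and fourth moment $3u^2+9u$. By Hölder's inequality,
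$$E\max(\zeta_1,\zeta_2)=\tfrac12E|\zeta_1-\zeta_2|\ge2c_2\sqrt u$$
for an absolute constant $c_2>0$.

In each pair of indices $(2l-1,2l)$, $l\le q$, set $t_j=u$ for the index with the larger $\zeta_j$. Set all other $t_j$ to zero. By (19) and Chebyshev's inequality, the resulting $\lambda$ satisfies $Z_n(\lambda,1)\ge c_2\sqrt q/\alpha$ with probability tending to one.

This $\lambda$ uses only the first $d_0$ coordinates. Apply (6) to that subvector with $m=d_0$. With probability tending to one,
$$|R_n(\lambda,1)|\le C\sqrt{d_0}\,(d_0/k)^{1/4}\{\log(k/d_0)\}^{1/2}.$$
For small $c_1$ this is at most $c_2\sqrt q/(2\alpha)$, and (9) follows from (3). □

*Proof of (10)* Let $\Pi$ be a unit Poisson process, let $u$ be large, and put $h=u^{1/4}(\log u)^{1/2}/4$. Call $t\in[u,2u]$ *good* if
$$4\sqrt u\le t-\Pi(t)\le8\sqrt u\tag{20}$$
and
$$\Pi(t+z)-\Pi(t)-z\ge h\quad\text{for all }z\in[\sqrt u,16\sqrt u].\tag{21}$$
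We first show that a good point exists with probability bounded away from zero.

By Donsker's theorem, there is $p>0$ such that, for large $u$, (20) holds on all of $[u,2u]$ with probability at least $3p$.

Next fix $t$. The standard normal tail at $(\log u)^{1/2}/2$ is $u^{-1/8+o(1)}$. So the Berry–Esseen theorem gives, for large $u$,
$$P\{\Pi(t+\sqrt u)-\Pi(t)-\sqrt u\ge2h\}\ge2u^{-1/4}.$$
By Kolmogorov's inequality, the centred process then moves by more than $h$ during the next $15\sqrt u$ time units with probability at most $240/\log u$. Thus (21) has probability at least $u^{-1/4}$. The interval $[u,2u]$ contains $\lfloor\sqrt u/16\rfloor$ disjoint windows of length $16\sqrt u$. By independence, (21) holds for some $t$ with probability tending to one. Hence a good point exists with probability at least $2p$ for large $u$.

Now take $u=k/(pd)$. Then $u\to\infty$, and $2u+16\sqrt u\le k$ eventually. With probability tending to one, at least $pd$ of the processes $\Pi_j$ have a good point $t_j$. Select such indices one at a time until the sum of their $t_j$ first reaches $k$, and set the other $t_j$ to zero. If $q$ indices are selected, then
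$$q\ge pd/2,\qquad\sum_jt_j=yk\in[qu,2qu],\qquad1\le y\le1+2/(pd)\le\bar y.$$

Let $\lambda$ be as in (19). Put $N(\theta)=\sum_j\Pi_j(\theta t_j)$, which is the number of $\lambda'U_i$ above $b(\lambda,y)\theta^{-1/\alpha}$. Define $\theta_1$ by
$$yk(\theta_1-1)=yk-N(1)-qh/2.$$
By (20), $\theta_1-1\in[u^{-1/2},8u^{-1/2}]$. So (21) applies with $z=(\theta_1-1)t_j$ for each selected $j$, and
$$N(\theta_1)\ge N(1)+yk(\theta_1-1)+qh>yk>N(1).$$
Hence $X(\lambda,y)=b(\lambda,y)\theta_*^{-1/\alpha}$ with $1\le\theta_*\le\theta_1$, and $N\le yk$ on $[1,\theta_*]$. Therefore
$$\alpha ykH_n(\lambda,y)\le\int_0^{\theta_*}N(\theta)\frac{d\theta}\theta\le\sum_j\Lambda_j(t_j)+yk(\theta_1-1).$$
Subtracting $yk$ and (19) gives $\alpha\sqrt k\,R_n(\lambda,y)\le-qh/2$. Inserting the bound on $q$ and the values of $h$ and $u$ proves (10). □

### 5.6 The proof of Theorem 3

The objects $b,\mu_n,\psi,V_n$ and $K$ are unchanged when $(n,k)$ is replaced by $(n_j,k_j)$, and **B1** and **B2** remain valid. Write $r=r_n$ and $M=r^{-1/20}$. Let $\langle f,g\rangle=(n/k)\int fg\,d\mathcal L(U)$, with norm $|\cdot|_n$.

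Apply Proposition 1 and the proof of Theorem 1(ii) to the pilot part, with $m=k_1r^{2/3}=dr^{-1/3}\to\infty$. With probability tending to one, uniformly in $\lambda$,
$$v_\lambda:=\lambda/\hat X_\lambda\in K,\qquad\log\frac{\hat X_\lambda}{b(\lambda,1)}=O(r^{1/3}),\qquad\hat H_\lambda-\frac1\alpha=O(r^{1/3}+\varepsilon_n).$$
On this event,
$$\hat\psi_\lambda=\int_0^MI_{A_{e^{-s}v_\lambda}}\,ds-\hat H_\lambda I_{A_{v_\lambda}}.$$
Also $I_{A_v}I_{A_{\tilde v}}=I_{A_v}-I_{A_v\setminus A_{\tilde v}}$. So Proposition 1 with $W=2\bar yk_1$ gives, uniformly in $\lambda$ and $\tilde\lambda$,
$$\Big|\frac1{k_1}\sum_{i\le n_1}\hat\psi_\lambda(U_i)\hat\psi_{\tilde\lambda}(U_i)-\langle\hat\psi_\lambda,\hat\psi_{\tilde\lambda}\rangle\Big|\le CM^2r^{1/3}\{\log(1/r)\}^{1/2}\le Cr^{1/6}.$$

We next compare $\hat\psi_\lambda$ with $\psi_{\lambda,1}$ in the norm $|\cdot|_n$, using Lemma 1(b). Removing the truncation costs $O(e^{-\alpha M/4})$. Replacing $\hat H_\lambda$ by $1/\alpha$ costs $O(r^{1/3}+\varepsilon_n)$. Moving the threshold to $b(\lambda,1)$ costs $O(r^{1/6})$. Moreover, $|\psi_{\lambda,1}|_n\le C$ and $(n/k)E\psi_{\lambda,1}(U)=O(\varepsilon_n)$. Hence, with probability tending to one,
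$$\sup_{\|\varphi\|\le L_n}|\hat V(\varphi)-V_n(\varphi;1,1)|\le CL_n^2(r^{1/6}+\varepsilon_n)\to0.$$
It follows that $V_n(\hat\varphi;1,1)=\sigma_n^2+o_P(1)$, where $V_n$ is evaluated with $\hat\varphi$ held fixed. Point masses are admissible, so $\sigma_n^2\le C$.

Now condition on the pilot part, which makes $\hat\varphi$ non-random. By (4), (11) and $r\ge1/k$, the variable $\sqrt{k_2}(\tilde H_n-1/\alpha)$ differs by $o_P(1)$ from a sum of independent centred terms with total variance $V_n(\hat\varphi;1,1)$. By (18), their third absolute moments add up to $O(L_n^3/\sqrt k)=o(1)$.

Along any subsequence on which $\sigma_n^2\to\sigma^2$, Lyapunov's theorem therefore gives the limit $N(0,\sigma^2)$. When $\sigma=0$, Chebyshev's inequality gives the same conclusion. Since $k_2/k\to1$, the first assertion follows.

Finally, if $L_n\to\infty$, each fixed $\varphi\in\Gamma$ is eventually admissible. Under the assumptions of Corollary 1(i), Sect. 5.4 gives $V_n(\varphi;1,1)\to\operatorname{Var}G(\varphi,1)$. This proves the second assertion. □
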